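# Outlier Rejection by Trimming: A Square-Root Barrier, Solver-Call Lower Bounds, and Matching Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trimming algorithms reject outliers by alternating between a global least-squares solver and the removal of large residuals. One of them, ADAPT of Tzoumas, Antonante, and Carlone, tolerates 90% random outliers in 3D registration experiments. We determine how far this can be pushed in a canonical model, where a rotation is estimated from $m$ pairs of unit vectors, of which $k$ are inliers and the rest are uniformly random. First, we show that if $k=O(\sqrt m)$, then with probability bounded away from zero every trimming schedule stays at least $90^\circ$ from the truth. This holds for any number of solver calls, even if the schedule is chosen with knowledge of the answer. Second, we show that $T$ solver calls require about $(m^2/T)^{1/3}$ inliers. Third, we match both bounds, the second up to a logarithmic factor. In particular, ADAPT, stopped at the noise tolerance, succeeds with probability tending to one if and only if $k/\sqrt m\to\infty$.

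## I. Introduction

*Registration* aligns two point sets from putative correspondences, and is a basic step in localization, mapping, and object pose estimation. With correct correspondences it has a closed-form solution [2]. In applications, most correspondences can be wrong.

Tzoumas, Antonante, and Carlone [1] proposed a general remedy, *Adaptive Trimming* (ADAPT). It calls a global outlier-free solver, rejects the largest residuals, and repeats under a tightening rule that can readmit earlier rejections. They also proved that outlier rejection is hard to approximate, using adversarial linear instances of growing dimension, and they argued that natural instances may be much easier. Their experiments support this view: ADAPT registers point clouds with up to 90% random outliers.

This leaves open where the method stops working when the outliers are benign. The hardness theorem does not apply in fixed dimension, and the a posteriori bound of [1] evaluates a run only after it has ended. We answer the question for uniformly random outliers, which favor no wrong pose.

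**Contributions.** Our first contribution (Section III) is a lower bound for unlimited computation. No choice of trimming parameters succeeds with probability tending to one unless the number of inliers grows faster than $\sqrt m$. The estimation problem itself remains solvable far below this point.

Our second contribution (Section IV) is a lower bound on the number of solver calls. With $k\gg\sqrt m$ inliers, trimming needs about $m^2/k^3$ calls. A schedule that shrinks its threshold geometrically at every call therefore needs about $m^{2/3}$ inliers.

Our third contribution (Section V) is a pair of matching guarantees. ADAPT attains the first bound, and an explicit schedule attains the second up to logarithmic factors. Proofs are in the Appendix.

## II. Trimming under Random Outliers: A Formulation

For rotations $R,R'$ that differ by an angle $\varphi$, we use the metric
$$d(R,R')=\tfrac12\|R-R'\|_{\rm op}=\sin(\varphi/2).$$
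Fix any $\epsilon\in(0,1/2]$ and define the *noise tolerance* $\tau_{\min}=m^{\epsilon-1}$. Limits are taken as $m\to\infty$, and "w.h.p." means with probability tending to one.

**Problem 1 (Registration with random outliers).** We observe $m$ independent pairs $(p_i,q_i)$ of unit vectors in $\mathbb R^3$, with each $p_i$ uniform.

- For $k\le m/2$ unknown indices, the *inliers*, $\|q_i-R^\star p_i\|\le2\sigma$. Here $\sigma^2=o(\tau_{\min})$, and the noise law is otherwise arbitrary.
- For the other $m_o=m-k$ indices, the *outliers*, $q_i$ is uniform and independent of $p_i$.

The residual of measurement $i$ is $u_i(R)=\frac14\|Rp_i-q_i\|^2\in[0,1]$. An estimate $R\in\mathrm{SO}(3)$ *succeeds* if $d(R,R^\star)\le\sqrt{\tau_{\min}}$.

**Definition 1 (Run).** Take integer caps $0\le g_1\le g_2\le\dots\le m$ and thresholds $1\ge\tau_1\ge\tau_2\ge\dots\ge\tau_{\min}$. A *run* starts from $\mathcal O_0=\emptyset$ and computes
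$$R_t\in\arg\min_{R\in \mathrm{SO}(3)}\sum_{i\notin\mathcal O_t}u_i(R).$$
For $t\ge1$, the set $\mathcal O_t$ consists of those measurements, among the $g_t$ with the largest residuals at $R_{t-1}$, whose residual is at least $\tau_t$.

The caps and thresholds may depend on the data and on $R^\star$. The floor $\tau_{\min}$ says that a measurement that fits within the noise tolerance is not rejected.

**Example 2 (ADAPT).** Algorithm 1 of [1] uses $g_t=\min\{t\bar g,m\}$ and starts with $\tau=\max_iu_i(R_0)$. Whenever the proposed rejection set is empty or equals the previous one, it replaces $\tau$ by $\gamma\min\{\tau,u_{\max}\}$. Here $u_{\max}$ is the largest retained residual after fitting the retained measurements. If the set was unchanged, it then trims again.

We fix $\bar g\ge1$ and $\gamma\in(0,1)$. In place of the tuned convergence test of [1], we halt just before the first rejection of a residual below $\tau_{\min}$. ADAPT is then a run with thresholds $\max\{\tau,\tau_{\min}\}$.

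**Remark 3 (The problem is solvable with few inliers).** If $\sigma=0$, then almost surely $p_i^\top p_j=q_i^\top q_j$ holds for $i\ne j$ only when both are inliers. Two inliers and $O(m^2)$ comparisons then suffice. With noise, maximizing the number of residuals below $\tau_{\min}$ gives error $O(\sqrt{\tau_{\min}})$ w.h.p. once $k\ge m^{\epsilon/2}\log m$. Indeed, the outliers' count varies over rotations by only $O(\sqrt{m^\epsilon\log m})$, while more distant rotations fit at most $k/2$ inliers (Lemma 11 and (P2) in Appendix A).

**Remark 4 (Unknown translation).** Our results also give instances of the rigid problem in [1, eq. (5)]. List each measurement twice, as $(p_i,t^\star+q_i)$ and $(-p_i,t^\star-q_i)$. On any union of such pairs, Horn's solver returns the translation $t^\star$ and the rotation of Definition 1. Paired residuals are then equal. With even caps, and ties broken so that pairs stay together, the rigid and rotational runs coincide.

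## III. Trimming Needs More Than $\sqrt m$ Inliers

The first solver call sees a signal of size $k$ against noise of size $\sqrt m$. Our main result is that later calls cannot reliably remove this limitation.

**Theorem 5 (Square-root barrier).** For every $B\ge1$ there is $\Lambda=\Lambda(B,\epsilon)$ such that the following holds for all large $m$ and all $k\le B\sqrt m$. Let $\mathcal E$ be the event that every iterate of every run is at least $90^\circ$ from $R^\star$.

(a) If the uniform law of the outliers is replaced by the law with relative density $1-\Lambda m^{-1/2}\,q^\top R^\star p$, then $\Pr(\mathcal E)\ge0.99$.

(b) With uniform outliers, $\Pr(\mathcal E)\ge\frac12e^{-\Lambda^2/3}$.

The event concerns all runs at once, so neither tuning nor additional solver calls can avoid it. The constant in (b) is small and we have not optimized it. Its role is to exclude success with probability tending to one.

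**Remark 6 (Idea of the proof).** The perturbation in (a) is as small as ordinary sampling fluctuations, so it also occurs by chance. It keeps the estimate away from $R^\star$ while the threshold is large.

At small thresholds the perturbation is negligible, and we must exclude a long, slow drift. A run climbs a random function $F$ and has a bounded total gain. A long drift would therefore trace a curve on which $F$ is nearly constant and nearly critical. Hard trimming makes $\nabla F$ rough, so at resolution $\delta$ near-criticality has probability about $\delta^{3/2}$. This does not offset the $\delta^{-2}$ places where a curve can cross a surface. Prescribing the value of $F$ costs another factor $\delta^{3/2}$, which is enough.

## IV. Fewer Solver Calls Need More Inliers

Above the barrier, the first estimate has error about $\sqrt m/k$. Trimming around it retains many outliers that happen to agree with it, and they slow down every later call.

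**Theorem 7 (Solver calls).** Suppose $k/\sqrt m\to\infty$ and $1\le T\le m^2/(k\log m)^3$. Then w.h.p. every run satisfies
$$d(R_t,R^\star)\ge\frac{\sqrt m}{k\log m}>\sqrt{\tau_{\min}}\qquad\text{for all }t\le T.$$
This remains true if the caps and thresholds are not monotone.

## V. Performance Guarantees

**Theorem 8 (Matching guarantees).** Suppose $k/\sqrt m\to\infty$. Then w.h.p.:

(a) ADAPT, as in Example 2, halts, never rejects an inlier, and succeeds.

(b) The run with $g_t=m$,
$$\tau_1=\min\Big\{1,\max\Big\{\tau_{\min},\frac{m\log m}{k^2}\Big\}\Big\},\qquad \tau_{t+1}=\max\Big\{\tau_{\min},\ \tau_t-\frac{k\tau_t}{4(k+m\tau_t)}\Big\}$$
succeeds after $O\big((1+m^2/k^3)\log m\big)$ solver calls.

The schedule in (b) uses $k$, whereas ADAPT does not. Combining Theorems 5, 7, and 8 gives the following.

**Corollary 9.** ADAPT succeeds w.h.p. if and only if $k/\sqrt m\to\infty$. If $T\ge C\log m$ solver calls are allowed, for a large enough constant $C$, the number of inliers that the best trimming schedule needs to succeed w.h.p. is
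$$\max\big\{\sqrt m,\ (m^2/T)^{1/3}\big\},$$
up to a factor $O(\log m)$.

The linear number of calls discussed in [1] can thus be reduced to about $\sqrt m$ without losing robustness. Any further polynomial reduction requires polynomially more inliers.

## VI. Related Work

### A. Outlier rejection in robotics and computer vision

Worst-case hardness is studied in [1], [3], [4]. ADAPT and graduated non-convexity [5] are reported to tolerate 80–90% outliers [3]. Recovery guarantees for certifiable estimators appear in [6], [7].

The closest model is that of Orozco Bohorquez, Khoo, and Ying [8], who study uniformly distributed points on the sphere. They show that natural convex relaxations of least unsquared deviation fail above a constant outlier rate, while minimization over the rotation group succeeds at any fixed rate for large $m$. We know of no earlier lower bound for all trimming schedules under unstructured outliers, or of an earlier trade-off between inliers and solver calls for trimming.

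### B. Trimming and planted problems in statistics

Sufficient conditions for iterative trimming in regression are given in [9], [10]. An inlier fraction of order $m^{-1/2}$ is the natural noise level of a least-squares estimate, much as in spectral synchronization [11]. Theorem 5 shows that this level persists under unlimited trimming. Like Jerrum's bound for planted cliques [12], it concerns a family of local dynamics and needs no complexity assumption.

### C. Techniques

The monotone potential is the one behind concentration steps [13], and the quaternion form of the solver is Horn's [2]. The change of measure is a standard argument in the style of Le Cam. Excluding a curve by counting constraints is a quantitative relative of Bulinskaya's lemma for smooth random fields [14].

## VII. Conclusion

Under uniformly random outliers, trimming is reliable exactly when the inliers outnumber $\sqrt m$ by a growing factor, and about $1+m^2/k^3$ solver calls are then necessary and sufficient. The results are asymptotic and concern points on a sphere, so they do not predict the exact percentages on the datasets of [1]. They do not cover restarts or soft weights. It also remains open whether ADAPT's failure probability tends to one when $k=o(\sqrt m)$.

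## Appendix A: Preliminaries

The positive constants $c,C$ depend at most on $\epsilon$.

**Geometry.** If $a$ is the unit axis of $R^\top R'$ and $p$ is uniform, then
$$\tfrac12\|Rp-R'p\|=d(R,R')\|a\times p\|,\qquad \Pr(\|a\times p\|\le s)\le s^2. \tag{1}$$
In particular, $\sqrt{u_i}$ is 1-Lipschitz in $d$. For a uniform outlier and $y=Rp$, we can write
$$q=(1-2u)\,y+2\sqrt{u(1-u)}\;e. \tag{2}$$
Here $e$ is a uniform unit tangent at $y$, and $u=u(R)$ is uniform on $[0,1]$ and independent of $(y,e)$.

For a set $S$ of measurements, with $y_i=Rp_i$, define
$$G_S(R)=\sum_{i\in S}y_i\times q_i,\qquad H_S(R)=\sum_{i\in S}\Big[(y_i^\top q_i)I-\tfrac12(y_iq_i^\top+q_iy_i^\top)\Big].$$
A summand of $G_S$ has norm $2\sqrt{u_i(1-u_i)}$, and a summand of $H_S$ has norm at most 2.

When $S$ is the set of *outliers* with $u_i(R)\le\lambda$, we write $N(R,\lambda)$, $G(R,\lambda)$, $H(R,\lambda)$ for $|S|$, $G_S(R)$, $H_S(R)$. We also set
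$$F(R,\lambda)=\int_0^\lambda N(R,s)\,ds=\sum_{\text{outliers}}(\lambda-u_i(R))_+.$$
For uniform outliers, (2) gives
$$\mathbb EN=m_o\lambda,\qquad\mathbb EG=0,\qquad\mathbb EH=\tfrac23m_o\lambda(1-\lambda)I.$$

For $\|w\|\le1$, let $Q_w$ be the rotation with unit quaternion $(w_0,w)$, $w_0\ge0$. Then $d(Q_wR,R)=\|w\|$, and Rodrigues' formula gives
$$\sum_{i\in S}\big[u_i(R)-u_i(Q_wR)\big]=w_0\,w^\top G_S(R)-w^\top H_S(R)\,w. \tag{3}$$

**Lemma 10 (One solver call).** Let $R'$ minimize $\sum_{S}u_i$, and let $\Gamma$ be the decrease of this sum from $R$ to $R'$. Write $G=G_S(R)$ and $H=H_S(R)$.

(i) $\Gamma\ge\|G\|^2/(10|S|)$.

(ii) If $H\succeq\beta I$ with $\beta>0$, then $R'$ is unique and $d(R,R')\le\|G\|/\beta$.

(iii) There is an absolute $c_0>0$ with the following property. Let $Z=Q_vR$, $\beta>0$, $\theta\in[0,1]$, $\|v\|\le c_0$, and $0\le\xi\le c_0$. If
$$\|H-\beta I\|\le c_0\beta,\qquad\|G/\beta-2\theta v\|\le c_0\theta\|v\|+\xi,$$
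then $d(R',Z)\le(1-\theta/2)\,d(R,Z)+2\xi$.

*Proof.* For (i), put $w=G/(4|S|)$ in (3).

Now let $R'=Q_wR$. The right side of (3) is a quadratic form in $(w_0,w)$, with top eigenvalue $\Gamma\ge0$. In (ii) it is negative definite on the hyperplane $w_0=0$, so this eigenvalue is simple. Moreover, $\Gamma\ge0$ gives $\beta\|w\|^2\le\|w\|\|G\|$.

In (iii), part (ii) gives $\|w\|=O(c_0)$ and $\Gamma=O(c_0^2\beta)$. The eigenvector equation $(H+\Gamma I)w=w_0G/2$ then yields $\|w-\theta v\|\le O(c_0)\theta\|v\|+\xi$. Finally,
$$d(Q_w,Q_{\theta v})\le2\|w-\theta v\|,$$
$$d(Q_{\theta v},Q_v)=\sin\big(\arcsin\|v\|-\arcsin(\theta\|v\|)\big)\le(1-0.9\,\theta)\|v\|.$$
The triangle inequality finishes the proof. ∎

**Probability.** We use two known results. The first combines [15, Prop. 2.1] with Talagrand's inequality in the form of [16].

**Lemma 11.** Let $X_1,\dots,X_j$ be i.i.d. Let $\mathcal F$ be a measurable VC-subgraph class of bounded dimension, with $|f|\le1$ and $\mathbb Ef^2\le v\le1$ for all $f\in\mathcal F$. With probability at least $1-e^{-x}$,
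$$\sup_{f\in\mathcal F}\Big|\sum_i\big(f(X_i)-\mathbb Ef\big)\Big|\le C\Big(\sqrt{jv\,(x+\log(2/v))}+x+\log(2/v)\Big).$$

All our classes are semialgebraic families of bounded complexity, so they qualify after rescaling. The second result follows from the Berry–Esseen theorem for convex sets [17].

**Lemma 12.** Let $X_1,\dots,X_j$ be i.i.d. in dimension at most 4, with $\|X_i\|\le C$ and covariance at least $cI$. For every convex set $K$,
$$\Pr\Big(j^{-1/2}\sum_iX_i\in K\Big)\le C'\big(\operatorname{vol}K+j^{-1/2}\big).$$

By Lemma 11, w.h.p. the following hold for all $R$, under either outlier law in Theorem 5.

- **(P1)** At most $C\log m$ outliers share any one residual value.
- **(P2)** For $\lambda\ge\sigma^2$, at most $C\big(k\lambda/d(R,R^\star)^2+\log m\big)$ inliers have $u_i(R)\le\lambda$.

For (P1), the sets $\{u(R)=\lambda\}$ have probability zero, so take $v=1/m$. For (P2), such an inlier has $d(R,R^\star)\|a\times p_i\|\le2\sqrt\lambda$ by (1). Apply the lemma to these double caps, grouped by dyadic area $v\ge1/m$.

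**Notation for runs.** Let $S_t$ be the complement of $\mathcal O_t$ and $h_t=m-g_t$. Write $u_{(h)}$ for the $h$-th smallest residual, with $u_{(0)}=0$. The *cut-off* of step $t$ is
$$\hat\lambda_t=\max\{\tau_t,\ u_{(h_t)}(R_{t-1})\}.$$
The set $S_t$ contains every residual below $\hat\lambda_t$ and none above it.

## Appendix B: Proof of Theorem 5

Put $\eta=\Lambda/\sqrt m$. The likelihood ratio of the perturbed sample to the uniform one has second moment $(1+\eta^2/3)^{m_o}\le e^{\Lambda^2/3}$. Hence (a) implies (b) by Cauchy–Schwarz.

We prove (a), choosing first $\Lambda\ge B$ large and then $m$ large. Let $z(R)=d(R,R^\star)^2$. We must show that $z(R_t)\ge1/2$ throughout every run.

### Step 1: Uniform estimates

The *level* of step $t$ is $\lambda_t=\max\{\tau_t,h_t/m\}$. It is non-increasing. The step has *scale* $\ell\in\{1,\frac12,\frac14,\dots\}$ if $\lambda_t\in(\ell/2,\ell]$. For each scale $\ell\ge\tau_{\min}$, set
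$$r=\sqrt\ell,\quad n=m\ell,\quad L=\log(e/\ell),\quad A=\sqrt L+\Lambda r,\quad W=\sqrt{nL}+k\ell .$$
Then $n\ge m^\epsilon$, $A\le\log m$, and $W+m\eta\ell\le2\sqrt nA$.

A scale is *coarse* if $r>\Lambda^{-3/4}$ and *fine* otherwise. At a fine scale let $\delta=r^{\epsilon/4}\ge m^{-\epsilon/8}$. For large $\Lambda$ and $m$,
$$A\le2r^{-1/3},\qquad rA\le\delta^2,\qquad k\ell\le\sqrt n\,\delta^2,\qquad\log^2m\le\sqrt n\,\delta^3. \tag{4}$$

By (2) and $\operatorname{tr}(R^\top R^\star)=3-4z(R)$, the perturbed means are
$$\mathbb EN(R,\lambda)=m_o\Big[\lambda+\eta\lambda(1-\lambda)\big(\tfrac43z(R)-1\big)\Big], \tag{5}$$
$$\mathbb EG(R,\lambda)=-m_o\eta\;\mathbb E[Rp\times R^\star p]\int_0^\lambda2u(1-u)\,du. \tag{6}$$
The mean of $H$ changes by $O(m\eta\lambda)$.

Apply Lemma 11 with $x=CL$. Except with probability $\ell/1000$, for all $R$ and all $0\le\lambda\le\min\{4\ell,1\}$, both $N$ and $H$ are within $C\sqrt{nL}$ of their means. At a fine scale we may also require, for $\lambda,\lambda'\le4\ell$,
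$$\|G(R,\lambda)-G(R',\lambda')\|\le Cr\sqrt{n\delta L}\quad\text{if }d(R,R')\le5\delta r,\ |\lambda-\lambda'|\le\delta\ell. \tag{7}$$
To check (7), note that a summand of the difference has norm at most $Cr$. Its two indicators differ with probability at most $C\delta\ell$. Both equal one with probability at most $C\ell$, and the summand then has norm at most $C\delta r$. So the lemma applies, after division by $Cr$, with $v=C\delta\ell$. By (6) and $\Lambda r^2\le1$, the means differ by at most $Cm\eta\ell^2\delta\le Cr\sqrt n\,\delta$.

Let $\Omega_\ell=\{z\ge1/4\}$ if $r\le1/150$, and $\Omega_\ell=\mathrm{SO}(3)$ otherwise. By (P2), at any $R\in\Omega_\ell$ at most $C(k\ell+\log m)$ inliers have residual at most $4\ell$. Let $\hat N,\hat F$ be defined like $N,F$, but over all measurements. For $R\in\Omega_\ell$ and $\lambda\le\min\{4\ell,1\}$,
$$|\hat N-\mathbb EN|\le CW,\qquad|\hat N-m\lambda|\le C\sqrt nA. \tag{8}$$
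The same bounds hold with $N$ in place of $\hat N$.

Suppose some run reaches $z<1/2$, and end it at the first such iterate. Consider a step of scale $\ell\le1/4$. By (8),
$$|\hat\lambda_t-\lambda_t|\le C\ell A/\sqrt n. \tag{9}$$
Using (P1), we get $|S_t|\le2n$, $H_{S_t}(R_{t-1})\succeq(n/5)I$, and $\|G_{S_t}(R_{t-1})\|\le6rn$. By Lemma 10(ii), the step has length at most $30r$. Thus, at every scale, both endpoints of every step lie in $\Omega_\ell$.

### Step 2: The potential

Define
$$V_t(R)=\max_{|S|\ge h_t}\sum_{i\in S}(\tau_t-u_i(R)),\qquad\Gamma_t=V_t(R_t)-V_t(R_{t-1}).$$
The set $S_t$ attains the maximum at $R_{t-1}$. Hence $\Gamma_t$ is at least the solver's decrease, and is nonnegative. For $\ell\le1/4$, Lemma 10(i) and (ii) give
$$\Gamma_t\ge c\,\|G_{S_t}(R_{t-1})\|\,d(R_{t-1},R_t),\qquad\Gamma_t\ge c\,n\,d(R_{t-1},R_t)^2. \tag{10}$$

Write
$$\Delta_t(R,R')=V_t(R)-V_t(R'),\qquad\pi_t=\tau_t-\tau_{t+1}+(h_t-h_{t+1})/m.$$
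Over the transitions within one scale, $\sum\pi_t\le2\ell$. We claim that for steps of scale $\ell$ and $R,R'\in\Omega_\ell$,
$$\big|\Delta_t(R,R')-F(R,\lambda_t)+F(R',\lambda_t)\big|\le C\ell(k\ell+\log^2m), \tag{11}$$
$$\big|\Delta_{t+1}(R,R')-\Delta_t(R,R')\big|\le C\pi_tU,\qquad U=m\eta\ell\,|z(R)-z(R')|+W. \tag{12}$$

For (11), drop the index $t$ and the argument $R$. Sorting the residuals shows $V=\hat F(\tau)-\int_\tau^1(h-\hat N(s))_+\,ds$. Therefore
$$V=\hat F(\lambda)-h(\lambda-\tau)-\int_\tau^\lambda(\hat N-h)_+\,ds-\int_\lambda^1(h-\hat N)_+\,ds.$$
We have $h\le m\lambda$, with equality if $\tau<\lambda$. By (8) and the monotonicity of $\hat N$, each integrand is at most $C\sqrt nA$ and vanishes farther than $C\sqrt nA/m$ from $\lambda$. The integrals are thus $O(\ell A^2)$. Also $\hat F-F\le C\ell(k\ell+\log m)$, which proves (11).

For (12), the derivative of $V$ in $\tau$ is $\max\{h,\hat N(R,\tau)\}$ almost everywhere. Lowering $h$ by one increases $V$ by $(u_{(h)}(R)-\tau)_+$. By (5) and (8), the counts at $R$ and $R'$ differ by at most $CU$. Since $\mathbb EN$ has slope at least $m/2$ in $\lambda$, their order statistics of rank at most $m\ell$ differ by at most $CU/m$. This proves (12).

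Finally, for consecutive steps $t_0+1,\dots,t_1$ of one scale, telescoping gives
$$\sum_{t=t_0+1}^{t_1}\Gamma_t=\Delta_{t_1}(R_{t_1},R_{t_0})-\sum_{t=t_0+1}^{t_1-1}(\Delta_{t+1}-\Delta_t)(R_t,R_{t_0}). \tag{13}$$

### Step 3: Coarse scales

By (5), for $\lambda\in(\ell/2,\ell]$ the mean $\mathbb EF(R,\lambda)$ is affine in $z(R)$, with slope at least $cm\eta\ell^2$. Integrating (8) shows that $F$ and $\hat F$ are within $C\ell W$ of this mean.

The iterate $R_0$ maximizes $\hat F(\cdot,1)$. Comparing it with a rotation that has $z=1$ gives $1-z(R_0)\le CB/\Lambda$.

Split the steps of a coarse scale into $O(1/c_1)$ consecutive blocks, each with $\sum\pi_t\le c_1\ell$ over its internal transitions. Within a block, choose steps $t_0+1,\dots,t_1$ that maximize $\mu=z(R_{t_0})-z(R_{t_1})$, and suppose $\mu>0$. By maximality, all intermediate values of $z$ lie between these two values. Equations (11)–(13) give
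$$0\le-cm\eta\ell^2\mu+C\ell W+Cc_1\ell\,(m\eta\ell\mu+W).$$
For a small enough constant $c_1$, this implies
$$\mu\le\frac{CW}{m\eta\ell}\le C\Big(\frac{\sqrt L}{\Lambda r}+\frac B\Lambda\Big).$$
Summing over blocks and coarse scales, we find that $R_0$ and every iterate produced at a coarse scale satisfy
$$1-z(R_t)\le C\big(\Lambda^{-1/4}\sqrt{\log\Lambda}+B\Lambda^{-1}\log\Lambda\big). \tag{14}$$

### Step 4: No flat critical curves

Fix a fine scale. Let $J=3+\lceil24/\epsilon\rceil$, and let $D\ge2$ be a large constant depending on $J$. A *configuration* consists of:

- a center $Y_0$ from a fixed $r$-net of $\mathrm{SO}(3)$;
- for each $j=1,\dots,J$, a point $Y_j$ from a fixed $\delta r$-net of the sphere of radius $jDr$ about $Y_0$;
- a value $\lambda$ from a grid of spacing $r\ell$ in $[\ell/2,\ell]$.

The spheres are two-dimensional, so there are at most $Cr^{-4}\delta^{-2J}$ configurations. Call one *flat* if, for all $j\ge1$,
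$$\|G(Y_j,\lambda)\|\le Lr\sqrt{n\delta},\qquad|F(Y_j,\lambda)-F(Y_1,\lambda)|\le L\ell\sqrt{n\delta^3}. \tag{15}$$

**Lemma 13.** With probability at least $1-r$, no configuration is flat.

*Proof.* Fix a configuration. Let $\mathcal T_j=\{(p,q):u(Y_j)\le\lambda\}$, and let $\mathcal T_j'$ be the part of $\mathcal T_j$ that lies in no other $\mathcal T_{j'}$.

The points $Y_j$ are at least $Dr$ apart. By (1), membership in both $\mathcal T_j$ and $\mathcal T_{j'}$ forces $\|a\times p\|\le2/D$, where $a$ is the axis of $Y_j^\top Y_{j'}$. Under the uniform law, $\mathcal T_j$ has probability $\lambda$ given any $p$. So $\mathcal T_j'$ carries all but a fraction $4J/D^2$ of its mass.

Consider the bounded vector
$$X=\Big(\frac{\lambda-u(Y_j)}{\ell},\ \frac{Y_jp\times q}{r}\Big)\in\mathbb R^4.$$
Under the uniform law conditioned on $\mathcal T_j$, its covariance is at least $cI$. Indeed, in (2) the variable $u$ is then uniform on $[0,\lambda]$, and $y\times e$ is an independent uniform unit vector. The perturbed law conditioned on $\mathcal T_j'$ is within $O(J/D^2+\eta)$ of this law in total variation. For large $D$ and $m$, the covariance bound persists with half the constant.

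Condition on which outliers fall in each $\mathcal T_j'$, and on the values of all remaining outliers. Except with probability $Je^{-cn}\le\delta^{3J}$, each $\mathcal T'_j$ receives at least $cn$ outliers. The $J$ vectors $(F(Y_j,\lambda)/\ell,\ G(Y_j,\lambda)/r)$ are now independent, and each is a constant plus a sum of i.i.d. copies of the corresponding $X$.

Given the first vector, (15) confines each of the others to a convex set of volume at most $Cn^2\delta^3L^4$. By Lemma 12 and (4), the configuration is flat with probability at most $C(\delta^3L^4)^{J-1}$. The union bound gives
$$Cr^{-4}\delta^{J-3}L^{4J}\le Cr^2L^{4J}\le r$$
for large $\Lambda$. ∎

### Step 5: Fine scales

Assume that no configuration is flat. Cut the steps of a fine scale into consecutive *pieces*. A piece ends as soon as the iterate is more than $(JD+2)r$ from the start of the piece. The last piece may be incomplete. Every piece has displacement at most $Cr$.

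Define the cost of a piece as $\sum\Gamma_t+\sqrt nA\sum\pi_t$, summed over its steps and its internal transitions. By (8) and (11)–(13), the total cost of the scale is at most $C\ell\sqrt nA$.

*We claim that every complete piece costs more than $\ell\sqrt n\,\delta^2$.* Suppose a complete piece starting at $R_{t_0}$ costs at most this much. We construct a flat configuration.

The levels in the piece vary by at most $\ell\delta^2/A$. By (4), some grid value $\lambda$ is within $2\ell\delta^2/A$ of all of them. By (9), it is within $\delta\ell$ of all the cut-offs.

Equations (12) and (13) give $|\Delta_t(R_t,R_{t_0})|\le C\ell\sqrt n\,\delta^2$ throughout the piece. Apply (11), and use (8) to replace $\lambda_t$ by $\lambda$. This yields
$$|F(R_t,\lambda)-F(R_{t_0},\lambda)|\le C\ell\sqrt n\,\delta^2. \tag{16}$$
By (10), every step of the piece has length at most $C\delta rn^{-1/4}\le\delta r$.

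Choose a center $Y_0$ within $r$ of $R_{t_0}$. For each $j\le J$, the piece crosses the shell
$$jDr\le d(\cdot,Y_0)\le jDr+3\delta r.$$
The steps that start in this shell have total length at least $2\delta r$. By (10), one of them has $\|G_{S_t}(R_{t-1})\|\le Cr\sqrt n\,\delta$. Removing inliers and ties changes this vector by at most $Cr(k\ell+\log m)$. Hence $\|G(R_{t-1},\hat\lambda_t)\|\le Cr\sqrt n\,\delta$ as well.

By (7), $\|G(\cdot,\lambda)\|\le Cr\sqrt{n\delta L}$ on the ball of radius $5\delta r$ about $R_{t-1}$. This ball contains a net point $Y_j$ of the $j$-th sphere. Along a geodesic, $F(\cdot,\lambda)$ is Lipschitz, and by (3) its derivative is at most $C\|G(\cdot,\lambda)\|$ in absolute value almost everywhere. Therefore
$$|F(Y_j,\lambda)-F(R_{t-1},\lambda)|\le C\ell\sqrt{n\delta^3L}.$$
Since $L$ is large, these bounds and (16) give (15). The configuration is flat, a contradiction, and the claim follows.

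The scale therefore contains at most $CA/\delta^2$ pieces. By (4), its total displacement is at most $CrA/\delta^2\le Cr^{1/3}$. Over all fine scales, $z$ changes by at most $C\Lambda^{-1/4}$.

Together with (14), this contradicts $z<1/2$ once $\Lambda$ is large. The excluded events have total probability at most $0.002+C\Lambda^{-3/4}+o(1)\le0.01$, and none of them depends on the run. ∎

## Appendix C: Proofs of Theorems 7 and 8

### Common estimates

Now the outliers are uniform and $k/\sqrt m\to\infty$. Choose $\omega\to\infty$ with $\omega=o(\min\{k^2/m,\log m\})$. Apply Lemma 11 at each dyadic scale $\ell$, with $x=\omega+\log(e/\ell)$. W.h.p., uniformly in $R$ and $\lambda\in[\tau_{\min}/2,1]$,
$$|N-m_o\lambda|+\big\|H-\tfrac23m_o\lambda(1-\lambda)I\big\|+\|G\|/\sqrt\lambda=o(\min\{k,m\lambda\}), \tag{17}$$
$$\|G(R,\lambda)\|\le C\lambda\sqrt{m\log m}. \tag{18}$$
Also $\|G(R,1)\|\le C\sqrt{m\omega}$.

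Summands of $G$ with $u>\lambda$ have norm at most $2\sqrt{1-\lambda}$ and occur with probability $1-\lambda$. The same argument therefore gives
$$\|G(R,1)-G(R,\lambda)\|\le C(1-\lambda+k/m)\sqrt{m\log m}. \tag{19}$$
By (P1), ties do not affect (17)–(19).

Let $M_S=\sum_{i\in S}q_ip_i^\top$. Both $G_S(R)$ and $H_S(R)$ are bilinear in $(M_S,R)$. If $M_S=kZ/3$ and $Z=Q_vR$, direct computation gives $G_S(R)=\frac43kv_0v$ and $H_S(Z)=\frac23kI$. Hence, if $M_S=kZ/3+o(k)$ and $\|v\|=o(1)$,
$$G_S(R)=G_S(Z)+\tfrac43kv+o(k\|v\|),\qquad H_S(R)=\tfrac23kI+o(k). \tag{20}$$

By Chebyshev's inequality, w.h.p. $M_S=kR^\star/3+o(k)$ both for the set of inliers and for the set $\mathcal M$ of all measurements. Write $d_t=d(R_t,R^\star)$. Lemma 10(ii), applied at $R^\star$, gives
$$d_0\le C(\sqrt{m\omega}/k+\sigma)=o(1). \tag{21}$$

### Proof of Theorem 7

Let $\rho=\sqrt m/(k\log m)$. The hypothesis on $T$ gives
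$$\frac{Tk}{m\rho^2}\le\frac1{\log m},\qquad\rho\ge m^{-1/6}>\sqrt{\tau_{\min}}\ge\sigma.$$

Since $G_{\mathcal M}(R_0)=0$, bilinearity gives $\|G_{\mathcal M}(R^\star)\|\le Ckd_0$. Condition on the inliers and apply Lemma 12 to the outliers. The event $\|G_{\mathcal M}(R^\star)\|\le2C\sqrt m/\log m$ has probability $o(1)$. Hence w.h.p. $d_0\ge2\rho$.

Suppose $d(R_{t-1},R_0)\le\rho$, so that $\rho\le d_{t-1}=o(1)$. Write $\lambda=\hat\lambda_t$. We apply Lemma 10(iii) with $R=R_{t-1}$ and $Z=R_0$.

*Case $\lambda\le1/2$.* By (P2), the number of retained inliers is at most $C(k\lambda/d_{t-1}^2+\log m)=o(m\lambda)$. Each contributes at most $C\min\{d_{t-1},\sqrt\lambda\}$ to $G_{S_t}$. By (17) and (18), the lemma applies with
$$\theta=0,\qquad\beta=\tfrac23m_o\lambda(1-\lambda),\qquad\xi=C\Big(\frac k{m\rho}+\sqrt{\frac{\log m}m}\Big).$$

*Case $\lambda>1/2$.* All inliers are retained, so $G_{S_t}$ is $G_{\mathcal M}$ minus the contribution of the rejected outliers. Use (20) with $S=\mathcal M$ and $Z=R_0$, together with (19), to estimate $G_{S_t}$. Use (20) for the inliers, together with (17), to estimate $H_{S_t}$. The lemma applies with
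$$\beta=\tfrac23\big(k+m_o\lambda(1-\lambda)\big),\qquad\theta=\frac{2k}{3\beta},\qquad\xi=C\sqrt{\frac{\log m}m}.$$

Since $k/(m\rho)\ge\log m/\sqrt m$, both cases give
$$d(R_t,R_0)\le d(R_{t-1},R_0)+\frac{Ck}{m\rho}.$$
By induction, $d(R_t,R_0)\le C\rho/\log m\le\rho$ for all $t\le T$. Thus $d_t\ge\rho$. Monotonicity of the schedule was not used. ∎

### Proof of Theorem 8

Consider a step with cut-off $\lambda$ and $d_{t-1}=o(\sqrt\lambda)$. It retains all inliers, and they contribute at most $2k\sigma=o(k\sqrt\lambda)$ to $G_{S_t}(R^\star)$. Apply (20) to the inliers, (17) to the outliers, and Lemma 10(iii) with $Z=R^\star$. The solver's output is unique, and
$$d_t\le(1-\theta/2)\,d_{t-1}+\theta\zeta^2\sqrt\lambda,\qquad\theta=\frac k{k+m_o\lambda(1-\lambda)}, \tag{22}$$
provided the deterministic sequence $\zeta=\zeta_m$ tends to zero slowly enough. By (21), we may also assume $d_0\le\zeta^2$ and, in part (b), $d_0\le\zeta\sqrt{\tau_1}$.

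**Part (b).** Here the cut-off is $\tau_t$. If $d_{t-1}\le\zeta\sqrt{\tau_t}$, then (22) and $\theta\ge k/(k+m\tau_t)$ give
$$d_t\le(1-\theta/4)\,\zeta\sqrt{\tau_t}\le\zeta\sqrt{\tau_{t+1}}.$$
Until it reaches $\tau_{\min}$, the threshold drops by at least $k/(8m)$ per step while $m\tau_t\ge k$, and is multiplied by at most $7/8$ per step afterwards. It reaches $\tau_{\min}$ within $O((1+m^2/k^3)\log m)$ steps, and the estimate then succeeds.

**Part (a).** Let $\tau_t$ be ADAPT's threshold at step $t$, raised to $\tau_{\min}$ if it is smaller. Put
$$\bar\lambda_t=\max\{\tau_t,\ (h_t-k)/m_o\}.$$
We prove by induction that $d_{t-1}\le\zeta\sqrt{\bar\lambda_t}$. This holds for $t=1$, since $\tau_1=1-o(1)$.

Under the induction hypothesis, the inlier residuals are $o(\bar\lambda_t)$. By (17), the cut-off is $(1+o(1))\bar\lambda_t$. So no inlier is rejected, and (22) gives
$$d_t\le(1-\theta/4)\,\zeta\sqrt{\bar\lambda_t},\qquad\theta\ge\frac k{k+2m\bar\lambda_t}.$$

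If $\tau_{t+1}=\tau_t$, then $\bar\lambda_{t+1}\ge\bar\lambda_t-\bar g/m_o\ge(1-\theta/4)\bar\lambda_t$, because $k$ and $m\bar\lambda_t$ both tend to infinity. The induction continues.

Otherwise the threshold was discounted, for one of two reasons.

- *The set $\mathcal O_t$ is empty.* Then $R_t=R_0$ and $\bar\lambda_t\ge1/2$, so $d_t\le3\zeta^2\sqrt{\bar\lambda_t}$. The discounted threshold is $\gamma\tau_t$.
- *Trimming at $R_t$ with the old threshold and the new cap reproduces $\mathcal O_t$.* This trial step satisfies the induction hypothesis by the preceding paragraph, and its output is $R_t$. Applying (22) to it gives $d_t\le3\zeta^2\sqrt{\bar\lambda_t}$. The cap is not binding, so by (17) the largest retained residual is at least $\tau_t/2$.

In both cases one discount makes the next rejection set different, and $\bar\lambda_{t+1}\ge\gamma\bar\lambda_t/2$. Since $\zeta\to0$, the induction continues here too.

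ADAPT halts. Indeed, once $g_t=m$, the potential $V$ of Appendix B strictly increases at a fixed threshold until $R_t=R_{t-1}$, which triggers a discount. There are finitely many rejection sets, so discounts recur until the halting rule applies. By (17), the number of retained measurements tends to infinity with $m$ at every step, so the minimum-size test of [1] is never triggered earlier.

When ADAPT halts, step $t+1$ would reject a residual below $\tau_{\min}$. Thus $\tau_{t+1}=\tau_{\min}$ and, by (17), $h_{t+1}\le k+2m_o\tau_{\min}$. Hence $\bar\lambda_{t+1}\le2\tau_{\min}$ and $d_t\le\zeta\sqrt{2\tau_{\min}}\le\sqrt{\tau_{\min}}$. ∎
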